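# A Short Proof of Chen's Theorem on the Uniform Convergence Rate of Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

Consider independent observations $X_1,X_2,\dots$ with a common density $f$ on the real line. For an interval $J$, write $|J|$ for its length and $\mu(J)=\int_J f$. Given $1\le k\le n$, let $a(x)=a_{n,k}(x)$ be the distance from $x$ to the $k$-th nearest of $X_1,\dots,X_n$. The nearest neighbor estimate of Loftsgaarden and Quesenberry [1] and its uniform error are

$$\hat f_{n,k}(x)=\frac{k}{2n\,a(x)},\qquad \Delta_{n,k}=\sup_x|\hat f_{n,k}(x)-f(x)|, \tag{1}$$

with $k/0=\infty$. For $0<\delta\le1$, let $\mathscr F_\delta$ be the class of densities on the line for which there is a constant $R$ such that

$$|f(x)-f(y)|\le R|x-y|^\delta\quad\text{for all }x,y. \tag{2}$$

Devroye and Wagner [2] proved that $\Delta_{n,k_n}\to0$ a.s. when $f$ is uniformly continuous, $k_n/n\to0$ and $k_n/\log n\to\infty$. The best exponent in the rate over $\mathscr F_\delta$ was found by Chen [3], whose theorem has two assertions:

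1. If $f\in\mathscr F_\delta$ and $k_n=[n^{2\delta/(1+3\delta)}]$, then $\Delta_{n,k_n}=O(n^{-\delta/(1+3\delta)}(\log n)^{1/2}c_n)$ a.s. for every $c_n\to\infty$.

2. There is an $f\in\mathscr F_\delta$ for which no choice of $k_n$ gives $\Delta_{n,k_n}=O(n^{-\delta/(1+3\delta)})$ a.s.

Chen derives the first assertion from a uniform inequality for increments of the empirical distribution function, together with estimates for the roots of two nonlinear equations. For the second he treats four ranges of $k_n$ separately, using that inequality again, an asymptotic normality theorem and a Poisson limit theorem.

Upper bounds have also been obtained by Mack [4] for densities bounded away from zero on an interval, and by Zhao and Lai [5] under conditions on the support or on the derivatives. The later work closest to the first assertion is that of Dasgupta and Kpotufe [6]. Their finite-sample bounds are of the same type as (3) below, and rest on a relative Vapnik–Chervonenkis inequality (see [7] for a recent proof of such inequalities).

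This note proves both assertions from Markov's inequality, Stirling's bound, the splitting property of the Poisson distribution and the Borel–Cantelli lemma. Two observations make the proof short. First, the bias of an average of $f$ over an interval is controlled by the *mass* of the interval, so no equation for $a(x)$ has to be solved. Second, large values of $k$ are ruled out by the triangle inequality, with no probability at all, and one estimate then covers all the remaining values. The argument gives a little more than Chen's theorem:

**Theorem** Let $0<\delta\le1$.

(i) If $f\in\mathscr F_\delta$, and $k_n\le n$ are positive integers with $k_n/\log n\to\infty$, then

$$\Delta_{n,k_n}=O\Big((\log n/k_n)^{1/2}+(k_n/n)^{\delta/(1+\delta)}\Big)\quad a.s. \tag{3}$$

(ii) There is an $f\in\mathscr F_\delta$ such that, with probability one, for all large $n$,

$$\min_{1\le k\le n}\Delta_{n,k}>\frac13\Big(\frac{\log n}{n}\Big)^{\delta/(1+3\delta)}. \tag{4}$$

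With $k_n=[n^{2\delta/(1+3\delta)}]$, part (i) gives assertion 1, without the factor $c_n$. Part (ii) gives assertion 2, since it implies $n^{\delta/(1+3\delta)}\Delta_{n,k_n}\to\infty$ a.s. for every sequence $k_n$. I do not claim the form of the bound (3) as new. I am not aware of an earlier statement of (4).

Several ingredients are borrowed. The comparison of $\hat f_{n,k}(x)$ with the average of $f$ over the nearest neighbor interval goes back to [1]. The shape of the density in (ii), with a zero of order $\delta$ and a flat piece, is Chen's. So is the idea of looking for exactly $k$ observations in an interval that is too short, which he uses for constant $k$. The conditioning in Lemma 2 is a standard device for occupancy problems [8, Chapter 5].

**Proof** We begin with the bound for the bias.

**Lemma 1** Let the density $f$ satisfy (2), let $J$ be an interval with $0<|J|<\infty$, and let $x\in J$. Then, for every $h>0$,

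$$\Big|\frac{\mu(J)}{|J|}-f(x)\Big|\le Rh^\delta+\frac{\mu(J)}h. \tag{5}$$

Moreover, $f\le R+1$ everywhere.

*Proof of Lemma 1.* By (2), the average of $f$ over an interval that contains $x$ and has length at most $h$ is within $Rh^\delta$ of $f(x)$. This proves (5) when $|J|\le h$. When $|J|>h$, apply the same fact to a subinterval of $J$ of length $h$ containing $x$. It gives $f(x)\le Rh^\delta+\mu(J)/h$. Also $\mu(J)/|J|\le\mu(J)/h$. Thus $f(x)$ and $\mu(J)/|J|$ both lie between $0$ and the right side of (5), and (5) follows. Averaging over $[x,x+1]$ gives $f(x)\le R+1$. ∎

To prove (i), write $k=k_n$ and $s=\lceil5\sqrt{k\log n}\,\rceil$, and take $n$ so large that $s+2\le k/2$. Cut the line into $n$ consecutive intervals of mass $1/n$, called cells. The number $N$ of observations in a block of $j$ consecutive cells is binomial with mean $j$. Hence, for $j\le2k$ and $|t|\le1$,

$$Ee^{t(N-j)}\le e^{j(e^t-1-t)}\le e^{2kt^2}.$$

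Markov's inequality with $t=\pm s/(4k)$ gives

$$P(|N-j|\ge s)\le2e^{-s^2/(8k)}\le2n^{-3}.$$

There are at most $2n$ blocks with $j=k\pm s$. By the Borel–Cantelli lemma, with probability one the following holds for all large $n$: every block of $k-s$ cells contains fewer than $k$ observations, and every block of $k+s$ cells contains more than $k$.

Fix such an $n$ and any $x$, and let $J=[x-a(x),x+a(x)]$ meet exactly $c$ cells. Since $J$ contains at least $k$ observations, $c>k-s$. The interior of $J$ contains fewer than $k$ observations, and it contains all these cells except the first and the last, so $c-2<k+s$. As $c-2\le n\mu(J)\le c$, we obtain

$$|n\mu(J)-k|\le s+2, \tag{6}$$

and in particular $k/2\le n\mu(J)\le2k$. Now use (6), the bound $f\le R+1$, and (5) with $h=(k/n)^{1/(1+\delta)}$:

$$
\begin{aligned}
|\hat f_{n,k}(x)-f(x)|&\le\frac{\mu(J)}{|J|}\,\Big|\frac{k}{n\mu(J)}-1\Big|+\Big|\frac{\mu(J)}{|J|}-f(x)\Big|\\
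&\le(R+1)\frac{2(s+2)}k+(R+2)\Big(\frac kn\Big)^{\delta/(1+\delta)}.
\end{aligned}
$$

The last bound does not depend on $x$, and (i) is proved.

Part (ii) uses the following estimate, which is valid for every $k\ge1$.

**Lemma 2** Let $0<\varepsilon\le1/2$, and let $I_1,\dots,I_m$ be disjoint intervals, each of mass $k(1-\varepsilon)/n$. The probability $Q$ that none of them contains exactly $k$ of $X_1,\dots,X_n$ satisfies

$$Q\le e\sqrt n\,\exp\Big(-\frac{m\,e^{-2k\varepsilon^2}}{e\sqrt k}\Big). \tag{7}$$

*Proof of Lemma 2.* Let $M$ be a Poisson variable with mean $n$, independent of the observations. The numbers of $X_1,\dots,X_M$ in $I_1,\dots,I_m$ are independent Poisson variables with mean $\lambda=k(1-\varepsilon)$. Restricting to the event $M=n$, we get

$$P(M=n)\,Q\le(1-p)^m\le e^{-mp},\qquad\text{where } p=e^{-\lambda}\lambda^k/k!.$$

Stirling's bound $j!\le e\sqrt j\,(j/e)^j$, valid for all $j\ge1$, gives $P(M=n)\ge1/(e\sqrt n)$ and

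$$e\sqrt k\,p\ge\big(e^\varepsilon(1-\varepsilon)\big)^k\ge(1-\varepsilon^2)^k\ge e^{-2k\varepsilon^2}.$$

These inequalities yield (7). ∎

Put $L=1+\delta/(2+2\delta)$ and define

$$f(x)=\big(\min\{1,\ 4x,\ 4(L-x)\}\big)^\delta\quad\text{for }0\le x\le L,$$

with $f=0$ elsewhere. This function has integral one and is the $\delta$-th power of a nonnegative Lipschitz function, so $f\in\mathscr F_\delta$. It equals $(4x)^\delta$ on $[0,1/4]$ and $1$ on $[1/4,3/4]$. For $n\ge2$, let $\varepsilon$ denote the right side of (4). Then

$$\varepsilon<1/3,\qquad(3\varepsilon)^{3+1/\delta}=\frac{\log n}n,\qquad9\varepsilon^2\ge\Big(\frac{\log n}n\Big)^{1/2},$$

the last because $\delta/(1+3\delta)\le1/4$.

Suppose that $\Delta_{n,k}\le\varepsilon$, and let $y=(3\varepsilon)^{1/\delta}/4$. Since $f(0)=0$ and $f(y)=3\varepsilon$, we have $\hat f_{n,k}(0)\le\varepsilon$ and $\hat f_{n,k}(y)\ge2\varepsilon$. By (1) and the triangle inequality,

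$$\frac k{2n\varepsilon}\le a(0)\le a(y)+y\le\frac k{4n\varepsilon}+y.$$

Thus $k\le4n\varepsilon y=n\varepsilon(3\varepsilon)^{1/\delta}$. It follows that

$$k\varepsilon^2\le\frac{\log n}{27},\qquad\text{and hence}\qquad k\le\sqrt{n\log n}. \tag{8}$$

So the event $\Delta_{n,k}\le\varepsilon$ is empty unless $k$ satisfies (8).

For $k$ satisfying (8), place $m=[n/(2k)]$ disjoint intervals of length $k(1-\varepsilon)/n$ in $[1/4,3/4]$. If one of them contains $k$ observations, then at its midpoint $z$,

$$\hat f_{n,k}(z)\ge\frac1{1-\varepsilon}>1+\varepsilon=f(z)+\varepsilon.$$

Therefore $P(\Delta_{n,k}\le\varepsilon)$ is at most the probability $Q$ of Lemma 2. By (8), for all $n$ beyond a bound that does not depend on $k$, we have $m\ge n/(4k)$ and

$$\frac{m\,e^{-2k\varepsilon^2}}{e\sqrt k}\ge\frac{n^{25/27}}{4e\,k^{3/2}}\ge\frac{n^{19/108}}{4e(\log n)^{3/4}}\ge n^{1/6}.$$

Summing (7) over $k$ gives, for large $n$,

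$$P\Big(\min_{1\le k\le n}\Delta_{n,k}\le\varepsilon\Big)\le e\,n^{3/2}\exp(-n^{1/6}).$$

The right side is summable in $n$, so the Borel–Cantelli lemma gives (4). The theorem is proved. ∎

**Remark.** The choice $k_n=[n^{2\delta/(1+3\delta)}(\log n)^{(1+\delta)/(1+3\delta)}]$ in (3) gives

$$\Delta_{n,k_n}=O\big((\log n/n)^{\delta/(1+3\delta)}\big)\quad a.s.$$

for every $f\in\mathscr F_\delta$. By (4), this is the best rate that the estimate (1) can attain throughout $\mathscr F_\delta$, logarithm included. This remains so if $k$ is chosen from the data, provided the same $k$ is used at every $x$.

## 最近邻密度估计一致收敛速度的陈希孺定理的简短证明

**中文摘要**

本文对文 [3] 的主要定理给出一个简短的初等证明。考虑一维独立同分布样本，$0<\delta\le1$，记号 $\mathscr F_\delta$ 与 $\Delta_{n,k}$ 同正文。所得结果为：

(i) 若 $f\in\mathscr F_\delta$，$k_n\le n$ 且 $k_n/\log n\to\infty$，则几乎必然有 $\Delta_{n,k_n}=O\big((\log n/k_n)^{1/2}+(k_n/n)^{\delta/(1+\delta)}\big)$。

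(ii) 存在 $f\in\mathscr F_\delta$，使得以概率 1，当 $n$ 充分大时，$\Delta_{n,k}>\frac13(\log n/n)^{\delta/(1+3\delta)}$ 对一切 $1\le k\le n$ 同时成立。

这两个结论蕴含文 [3] 定理的两个断言。
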